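\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\TF}{\mathcal{T}(\mathcal{F})}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\topp}{\mathsf{top}}
\newcommand{\ret}{\Downarrow}
\newcommand{\cc}{\mathbin{::}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\Inst}{\mathit{Inst}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\dhh}{\mathit{dh}}

\title{Transforming Rewriting with Arbitrary Forbidden Patterns\\ into Ordinary Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}

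\begin{document}
\maketitle

\begin{abstract}
Gramlich and Schernhammer translate rewriting with linear ``here''-patterns
into ordinary rewriting, preserving reachability and termination on ground
terms. We remove both restrictions on the patterns. For every finite rewrite
system with finitely many forbidden patterns, over a finite signature with
inhabited sorts, we construct an ordinary system of linear size that uses
auxiliary symbols. It preserves reachability between ground terms, and it
terminates on all terms if and only if the given system is ground terminating.
Derivation heights of the original ground terms increase only polynomially, even
for duplicating rules, and a quadratic increase cannot be avoided in general.
We also determine the scope of the original method, which instantiates rules and
embeds them in contexts. We characterize the systems that admit a finite
step-for-step translation of that kind and show that they form a decidable class.
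\end{abstract}

%***************************************************************************
\section{Introduction and Overview}

Forbidden patterns \cite{GS10} exclude a rewrite step when a given term matches
in a given position relative to the redex. A pattern marks one position of its
term and blocks reduction at that position ($h$, ``here''), strictly below it
($b$), or strictly above it ($a$). Context-sensitive, innermost and outermost
rewriting can all be expressed in this way. Since most methods of analysis are
made for unrestricted term rewriting systems (TRSs), one would like to compile
the patterns away.

\begin{example}\label{ex:iter}
The following non-terminating TRS, with sorts for numbers and lists, enumerates
the iterates of the predecessor function.
\[
\m{iter}(x)\to x:\m{iter}(\m p(x))\qquad \m p(0)\to 0\qquad \m p(\m s(x))\to x
\]
The pattern $\tup{\m p(x),\epsilon,a}$ makes us evaluate an argument before
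unfolding $\m{iter}$. The pattern $\tup{x:(x:z),2,b}$ stops the computation at a
fixed point. With these patterns $\m{iter}(\m s(0))$ reduces to the normal form
$\m s(0):(0:(0:\m{iter}(\m p(0))))$. Every ground term terminates, because
successive unfoldings emit decreasing numerals until $0$ has been emitted twice.
\end{example}

For a TRS $\R$ and a set $\Pi$ of \emph{linear $h$-patterns}, Gramlich and
Schernhammer construct an ordinary TRS $T$ such that
\begin{equation}\label{eq:faithful}
s\to_\Pi^+t\quad\Longleftrightarrow\quad \topp(s)\to_T^+\topp(t)
\qquad\text{for all ground terms $s,t$ of $\R$,}
\end{equation}
and such that the two systems agree on ground termination
\cite[Theorem~2 and Corollary~1]{GS10}. The rules of $T$ are instances of rules of
$\R$ placed in contexts. Neither pattern of Example~\ref{ex:iter} is covered.
The later dependency pair framework of the same authors \cite{GS10b} admits
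$b$-patterns but not $a$-patterns. Transformations for rewriting controlled by
tree automata \cite{AR17} do not reach non-linear patterns.

We prove two main results, for arbitrary finite $\R$ and $\Pi$ over a finite
signature with inhabited sorts.
\begin{itemize}
\item There is a TRS of linear size, with auxiliary symbols, that satisfies
\eqref{eq:faithful}. It terminates on \emph{all} terms if and only if $\R$ is
ground $\Pi$-terminating. If the longest $\Pi$-derivation from a ground term $s$
has $m$ steps, the longest derivation from $\topp(s)$ has between $m$ and
$O((|s|+m)^6)$ steps (Theorem~\ref{thm:main}). The polynomial bound requires
some care, as terms may grow exponentially and an $a$-pattern imposes a condition
on every subterm of the redex. In general no TRS satisfying \eqref{eq:faithful}
achieves an exponent below $2$, and no left-linear one achieves any polynomial
bound (Proposition~\ref{prop:lower}).
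\item It is decidable whether finitely many instantiated and embedded rules
capture exactly the allowed redex occurrences. This is the case if and only if,
for each left-hand side, $\Pi$ acts on its ground occurrences like some finite set
of linear $h$-patterns. A step-for-step translation whose only new symbol is
$\topp$ can then be computed (Theorem~\ref{thm:embed}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation. The transformation is defined in
Section~\ref{sec:sim} and analyzed in Section~\ref{sec:term}.
Section~\ref{sec:embed} gives the decision procedure. Earlier work, and the ideas
we take from it, are discussed in Section~\ref{sec:concl}.

%***************************************************************************
\section{Preliminaries}\label{sec:prelim}

We use the standard terminology of term rewriting \cite{BN98}. Signatures, TRSs
and sets of patterns are finite. The signature $\F$ of $\R$ is many-sorted, and
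every sort is \emph{inhabited}, i.e., has a ground term. The set of well-sorted
ground terms is $\TF$. In a rule $l\to r$ the term $l$ is not a variable and
contains all variables of $r$. The size $|t|$ of a term is its number of
positions, and its \emph{height} is the greatest length of a position. The size
of $\F$ is $\sum_{f\in\F}(1+ar(f))$. The size of a TRS or of a set of patterns is
the total size of its terms. The \emph{derivation height} $\dhh(t)$ is the
supremum of the lengths of the derivations from $t$; a subscript names the relation.

\begin{definition}[forbidden patterns \cite{GS10}]
A \emph{$\lambda$-pattern}, for $\lambda\in\{h,b,a\}$, is a triple
$\tup{u,q,\lambda}$ with $q\in\Pos(u)$. It \emph{forbids} the position $p$ of $s$
\emph{from} $o$ if $s|_o$ is an instance of $u$ and
\[
p=o.q\ \ (\lambda=h),\qquad p>o.q\ \ (\lambda=b),\qquad p<o.q\ \ (\lambda=a).
\]
A position that no pattern of $\Pi$ forbids is \emph{allowed}. The relation
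$\to_\Pi$ consists of the $\R$-steps at allowed positions. $\R$ is
\emph{(ground) $\Pi$-terminating} if $\to_\Pi$ terminates on all (ground) terms.
\end{definition}

In each case $o$ and $p$ are comparable in the prefix order. Moreover,
\begin{equation}\label{eq:mono}
\text{if $p$ is forbidden in $s$, then $o.p$ is forbidden in $C[s\sigma]_o$.}
\end{equation}
On ground terms, a pattern $\tup{x,\epsilon,\lambda}$ is equivalent to the patterns
$\tup{f(\bar x),\epsilon,\lambda}$, where $f$ ranges over the symbols whose result
sort is that of $x$. Here and below, $\bar x$ is a sequence of distinct variables.
This replacement adds at most three times the size of $\F$, so we assume that
pattern terms are not variables. Sorts may then be ignored when a pattern term or
a left-hand side is matched against a well-sorted term.

%***************************************************************************
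\section{Simulating Arbitrary Forbidden Patterns}\label{sec:sim}

The transformed system works in rounds. In each round it checks that the current
term belongs to $\TF$, guesses a redex, and guesses for each relevant match
position a reason why no pattern interferes. A wrong guess blocks the derivation.
We write the system as a list of conditional rules and remove the conditions by
the usual unraveling \cite{Mar96,Ohl02}.

The one-sorted \emph{data signature} consists of the symbols $f_1,\dots,f_N$ of
$\F$ and the following fresh symbols: a constant $\hat f$ for each $f\in\F$, a
constant $\hat S$ for each sort $S$, list constructors $[\,]$ and $\cc$, a pairing
symbol $\tup{\cdot,\cdot}$, and constants $\m{next}$, $\m{down}$, $\bot$. Ground
terms over this signature are called \emph{data}.

\begin{definition}[clauses and unraveling]
A \emph{clause} has the form
\[
P(\bar a)\ret b\ \Leftarrow\ Q_1(\bar a_1)\ret b_1,\ \dots,\ Q_n(\bar a_n)\ret b_n ,
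\]
where the \emph{predicates} $P,Q_i$ are fresh symbols and all arguments and
results are terms over the data signature. An omitted result is $[\,]$. Let
$\bar x_i$ list the variables of $\bar a,b_1,\dots,b_{i-1}$. The variables of
$\bar a_i$ must be among $\bar x_i$, and those of $b$ among $\bar x_{n+1}$. For
$n=0$ the \emph{unraveling} of the clause is the rule $P(\bar a)\to\m{ok}(b)$.
Otherwise it consists of
\begin{align*}
P(\bar a)&\to \m k_1(Q_1(\bar a_1),\bar x_1),\\
\m k_i(\m{ok}(b_i),\bar x_i)&\to \m k_{i+1}(Q_{i+1}(\bar a_{i+1}),\bar x_{i+1})
   \qquad(1\le i<n),\\
\m k_n(\m{ok}(b_n),\bar x_n)&\to\m{ok}(b),
\end{align*}
where the symbols $\m k_i$ are private to the clause.
\end{definition}

A \emph{call} is a term $P(\bar d)$ with data $\bar d$. It \emph{returns} $e$ if it
reduces to $\m{ok}(e)$, and it \emph{succeeds} if it returns something. A
derivation from a call picks a matching clause and evaluates its conditions from
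left to right, without backtracking. Thus $P(\bar d)$ returns $e$ exactly if some
clause instance has head $P(\bar d)\ret e$ and each of its conditions returns the
stated result.

Let $\Pi=\{\tup{u_j,q_j,\lambda_j}\mid 1\le j\le J\}$. We code positions as lists:
$\#\epsilon$ is empty, and $\#(i.p)$ consists of $i-1$ letters $\m{next}$, one
letter $\m{down}$, and then $\#p$. So $p\le q$ if and only if $\#p$ is a prefix of
$\#q$. Let $A_j$ be a deterministic finite automaton that accepts $\#p$
\emph{unless} $p=q_j$, $p>q_j$ or $p<q_j$, for $\lambda_j=h$, $b$ or $a$
respectively. The prefixes of $\#q_j$ and two sinks suffice as states, so $A_j$
has at most $|u_j|+2$ states.

\begin{definition}[the transformation]\label{def:U}
The one-sorted TRS $\U=\U(\R,\Pi)$ consists of the rules
\[
\topp(x)\to\m{run}(\m{main}(x)),\qquad \m{run}(\m{ok}(y))\to\topp(y)
\]
and the unravelings of the following five blocks of clauses.

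\smallskip\noindent\emph{Decomposition.} For each $f\colon S_1\cdots S_n\to S$ in $\F$:
\begin{align*}
&\m{sorts}([\,],[\,])\qquad\qquad
 \m{sorts}(f(\bar x)\cc xs,\hat S\cc ys)\Leftarrow\m{sorts}(xs,ys)\\
&\m{open}(f(\bar x))\ret\tup{\hat f,[\bar x]}\Leftarrow
  \m{sorts}([\bar x],[\hat S_1,\dots,\hat S_n])\qquad\qquad
 \m{close}(\hat f,[\bar x])\ret f(\bar x)
\end{align*}
\emph{Disequality.} For $1\le i<N$:
\begin{align*}
&\m{gt}(\hat f_{i+1},\hat f_i)\qquad\qquad
 \m{gt}(\hat f_{i+1},y)\Leftarrow\m{gt}(\hat f_i,y)\\
&\m{apart}(x,y)\Leftarrow\m{gt}(x,y)\qquad\qquad
 \m{apart}(x,y)\Leftarrow\m{gt}(y,x)\\
&\m{neq}(x\cc xs,y\cc ys)\Leftarrow\m{neq}(xs,ys)\\
&\m{neq}(x\cc xs,y\cc ys)\Leftarrow\m{open}(x)\ret\tup{g,us},\
  \m{open}(y)\ret\tup{g',vs},\ \m{apart}(g,g')\\
&\m{neq}(x\cc xs,y\cc ys)\Leftarrow\m{open}(x)\ret\tup{g,us},\
  \m{open}(y)\ret\tup{g',vs},\ \m{neq}(us,vs)
\end{align*}
\emph{Collecting distinct subterms.}
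\begin{align*}
&\m{mem}(x\cc z,x)\qquad\qquad \m{mem}(y\cc z,x)\Leftarrow\m{mem}(z,x)\\
&\m{new}([\,],x)\qquad\qquad
 \m{new}(y\cc z,x)\Leftarrow\m{neq}([x],[y]),\ \m{new}(z,x)\\
&\m{subs}([\,],z)\ret z\\
&\m{subs}(x\cc xs,z)\ret z'\Leftarrow\m{mem}(z,x),\ \m{subs}(xs,z)\ret z'\\
&\m{subs}(x\cc xs,z)\ret z''\Leftarrow\m{new}(z,x),\ \m{open}(x)\ret\tup{g,us},\\*
&\hspace{11em}\m{subs}(us,z)\ret z',\ \m{subs}(xs,x\cc z')\ret z''
\end{align*}
\emph{Testing patterns.} For the positions $\epsilon$, $q.1$ and $q.(i+1)$,
$i\geq 1$, that occur in pattern terms:
\begin{align*}
&\m{sel}_\epsilon(x)\ret[x]\qquad\qquad
 \m{sel}_{q.(i+1)}(x)\ret ys\Leftarrow\m{sel}_{q.i}(x)\ret y\cc ys\\
&\m{sel}_{q.1}(x)\ret us\Leftarrow\m{sel}_q(x)\ret y\cc ys,\ \m{open}(y)\ret\tup{g,us}
\end{align*}
For each position $q$ of $u_j$ that carries a function symbol $f$:
\[
\m{miss}_j(x)\Leftarrow\m{sel}_q(x)\ret y\cc ys,\ \m{open}(y)\ret\tup{g,us},\
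 \m{apart}(g,\hat f)
\]
For any two consecutive occurrences $q,q'$ of the same variable in $u_j$:
\[
\m{miss}_j(x)\Leftarrow\m{sel}_q(x)\ret y\cc ys,\ \m{sel}_{q'}(x)\ret z\cc zs,\
 \m{neq}([y],[z])
\]
For each transition of $A_j$ from $\zeta$ to $\zeta'$ on a letter $c$, and each
accepting state $\xi$:
\[
\m{off}_{j,\zeta}(c\cc w)\Leftarrow\m{off}_{j,\zeta'}(w)\qquad\qquad
\m{off}_{j,\xi}([\,])
\]
With $\zeta_j$ the initial state of $A_j$, and $j_1,\dots,j_n$ the indices of the
$a$-patterns:
\begin{align*}
&\m{pass}_j(x,w)\Leftarrow\m{miss}_j(x),\ \m{pass}_{j+1}(x,w)\qquad\qquad
 \m{pass}_{J+1}(x,w)\\
&\m{pass}_j(x,w)\Leftarrow\m{off}_{j,\zeta_j}(w),\ \m{pass}_{j+1}(x,w)\\
&\m{clean}([\,])\qquad\qquad
 \m{clean}(x\cc z)\Leftarrow\m{miss}_{j_1}(x),\dots,\m{miss}_{j_n}(x),\ \m{clean}(z)
\end{align*}
\emph{Performing a step.} The clause $\m{root}(l)\ret r$ for each rule $l\to r$ of
$\R$, and:
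\begin{align*}
&\m{step}(x)\ret\tup{y,[\,]}\Leftarrow\m{root}(x)\ret y,\ \m{open}(x)\ret\tup{g,us},\\*
&\hspace{9em}\m{subs}(us,[\,])\ret z,\ \m{clean}(z),\ \m{pass}_1(x,[\,])\\
&\m{step}(x)\ret\tup{y,w}\Leftarrow\m{open}(x)\ret\tup{g,us},\
  \m{args}(us)\ret\tup{vs,w},\\*
&\hspace{9em}\m{close}(g,vs)\ret y,\ \m{pass}_1(x,w)\\
&\m{args}(x\cc xs)\ret\tup{y\cc xs,\m{down}\cc w}\Leftarrow\m{step}(x)\ret\tup{y,w}\\
&\m{args}(x\cc xs)\ret\tup{x\cc ys,\m{next}\cc w}\Leftarrow\m{args}(xs)\ret\tup{ys,w}\\
&\m{main}(x)\ret y\Leftarrow\m{subs}([x],[\,])\ret z,\ \m{step}(x)\ret\tup{y,w}
\end{align*}
\end{definition}

\begin{lemma}\label{lem:calls}
Every call is terminating, whatever data it is applied to.
\end{lemma}
\begin{proof}
Put $\m{step}$ and $\m{args}$ in one group, all predicates $\m{off}_{j,\zeta}$ in
another, and each remaining predicate in a group of its own. The calls between
different groups form an acyclic graph. Give $f\in\F$ the weight $ar(f)+2$, the
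constant $\hat f_i$ the weight $i$, and every other data symbol the weight $1$.
The weight of a term is the sum over its symbol occurrences. The argument list
returned by $\m{open}(d)$ is then lighter than $d$. Whenever a clause calls its own
group, the first argument of that call is a proper subterm of the first argument
of the head, or the argument list of one of its subterms, or $\hat f_i$ in place
of $\hat f_{i+1}$. In each case it is lighter. The claim follows by induction on
the group and then on the weight of the first argument.
\end{proof}

\begin{lemma}\label{lem:tests}
Let $s\in\TF$ and $p\in\Pos(s)$, and let $ss$, $ts$ be lists of terms from $\TF$.
\begin{enumerate}
\item $\m{neq}(ss,ts)$ succeeds iff the lists differ at an index present in both.
\item $\m{miss}_j(s)$ succeeds iff $s$ is not an instance of $u_j$.
\item $\m{pass}_1(s,\#p)$ succeeds iff no pattern forbids $p$ in $s$ from $\epsilon$.
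\item $\m{clean}(ss)$ succeeds iff no member of $ss$ is an instance of the term of
an $a$-pattern.
\end{enumerate}
\end{lemma}
\begin{proof}
$\m{open}$ succeeds on all of $\TF$, and $\m{apart}(\hat f,\hat g)$ succeeds iff
$f\ne g$. This gives (1) by induction on the weight of $ss$. The call
$\m{sel}_q(s)$ returns a non-empty list iff $q\in\Pos(s)$, and that list consists
of $s|_q$ followed by its right siblings. A term $s$ fails to be an instance of
$u_j$ iff it differs from a function symbol of $u_j$ at a common position, or it
has different subterms at two consecutive occurrences of a variable of $u_j$.
This gives (2), and (3) and (4) follow.
\end{proof}

A \emph{table} is a repetition-free list of terms from $\TF$ whose set of members
is closed under subterms.

\begin{lemma}\label{lem:subs}
Let $z$ be a table and $ds$ a list of data. Then $\m{subs}(ds,z)$ succeeds iff all
members of $ds$ are in $\TF$. Every result is a table, and consists of the members
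of $z$ and the subterms of the members of $ds$.
\end{lemma}
\begin{proof}
We use induction on the weight of $ds$. The empty list is clear, so let $d$ be the
first member. Suppose the call succeeds. If it uses the second clause, then $d$
and its subterms are in $z$, and the induction hypothesis applies to the tail. If
it uses the third, then $d=f(\bar d)$ with $f\in\F$, and the roots of $\bar d$ have
the sorts required by $f$. By induction the terms $\bar d$ are in $\TF$, hence so
is $d$. By Lemma~\ref{lem:tests}(1), success of $\m{new}(z,d)$ means that $d$ is
not in $z$. The table $z'$ extends $z$ by the proper subterms of $d$. So $d\cc z'$
is a table, and the induction hypothesis applies to the tail. Conversely, let all
members of $ds$ be in $\TF$. Then the second clause leads to success if $d$ is in
$z$, and the third does otherwise.
\end{proof}

\begin{lemma}\label{lem:round}
For data $d$ and $e$, the call $\m{main}(d)$ returns $e$ iff $d\in\TF$ and
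$d\to_\Pi e$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:subs} it suffices to show the following for $s\in\TF$: the
results of $\m{step}(s)$ are the pairs $\tup{t,\#p}$ such that $s\to_\Pi t$ at
position $p$. A position can only be forbidden from a comparable one. Hence
$\epsilon$ is allowed in $s$ iff it is not forbidden from $\epsilon$ and no proper
subterm of $s$ is an instance of the term of an $a$-pattern. Likewise, $i.p$ is
allowed in $s$ iff it is not forbidden from $\epsilon$ and $p$ is allowed in
$s|_i$. By Lemmata \ref{lem:tests} and \ref{lem:subs}, these are the conditions
checked by the two clauses for $\m{step}$. Induction on $s$ completes the proof.
\end{proof}

%***************************************************************************
\section{Preserving Termination and Derivation Height}\label{sec:term}

Termination of $\U$ concerns all terms, including those with auxiliary symbols in
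unintended places. We deal with these first.

\begin{definition}[configuration]
The symbols of $\U$ outside the data signature are \emph{control symbols}. Every
argument of every symbol is a \emph{data argument}, except for the first argument
of $\m{run}$ and of the symbols $\m k_i$. A \emph{configuration} is a ground term
in which no control symbol occurs within a data argument.
\end{definition}

Thus a configuration is a datum, a call, or has one of the forms $\m{ok}(d)$,
$\topp(d)$, $\m{run}(\kappa)$ and $\m k_i(\kappa,\bar d)$, with data $d,\bar d$ and
a configuration $\kappa$. Reducts of configurations are configurations.

\begin{lemma}\label{lem:alien}
If all configurations are terminating, then $\U$ is terminating.
\end{lemma}
\begin{proof}
Suppose $\U$ is not terminating, and take a non-terminating ground term whose
proper subterms terminate. The \emph{aliens} of a term $t$ are its maximal subterms
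that lie within a data argument and have a control symbol at the root. Replacing
them all by $\bot$ gives a configuration $\tilde t$.

Both sides of every rule have a control symbol at the root. So a step $t\to t'$
inside an alien leaves it an alien, and $\tilde t=\tilde t'$. The variables of a
rule occur only within data arguments, and these arguments contain no control
symbols. So a step $t\to t'$ outside the aliens yields $\tilde t\to\tilde t'$, and
every alien of $t'$ is an alien of $t$. This includes non-left-linear rules, since
equal subterms remain equal.

Along an infinite derivation from the chosen term, all aliens are therefore
terminating. Hence infinitely many steps take place outside the aliens, and they
give an infinite derivation of configurations.
\end{proof}

Next we bound the length of a round. Constants in $O$-notation depend on $\F$,
$\R$ and $\Pi$.

\begin{lemma}\label{lem:cost}
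Let $s\in\TF$ have $D$ distinct subterms and height $H-1$. Every derivation from
$\m{main}(s)$ has length $O(D^2H)$.
\end{lemma}
\begin{proof}
Calls of $\m{open}$, $\m{close}$, $\m{apart}$, $\m{sel}_q$ and $\m{root}$ take
$O(1)$ steps. A call of $\m{neq}$ follows a single path in a subterm of $s$, and
position codes have length $O(H)$. So $\m{neq}$, $\m{miss}_j$ and $\m{pass}_1$ take
$O(H)$ steps. Tables have at most $D$ members, so $\m{mem}$, $\m{new}$ and
$\m{clean}$ take $O(DH)$ steps.

Consider a call of $\m{subs}$ made by $\m{main}$ or $\m{step}$. Say that a term $x$
is \emph{expanded} when the condition $\m{new}(z,x)$ of the third clause succeeds.
At that moment, each term expanded earlier is either in $z$, or its arguments are
still being processed and it is a proper superterm of $x$. Hence no term is
expanded twice. Argument lists have bounded length, so there are $O(D)$ recursive
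calls of $\m{subs}$. Each takes $O(DH)$ steps apart from its own recursive calls,
which gives $O(D^2H)$ in total.

Finally, $\m{step}$ and $\m{args}$ follow a single path and spend $O(H)$ steps per
level, with one call each of $\m{subs}$ and $\m{clean}$ at its end. Since $H\le D$,
the bound follows.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\R$ be a TRS over $\F$, let $\Pi$ be any set of forbidden patterns, and let
$\U=\U(\R,\Pi)$.
\begin{enumerate}
\item The size of $\U$ is linear in the total size of $\F$, $\R$ and $\Pi$.
\item For $s,t\in\TF$ we have $s\to_\Pi^+t$ iff $\topp(s)\to_\U^+\topp(t)$.
\item $\R$ is ground $\Pi$-terminating iff $\U$ is terminating.
\item There is a constant $c$, depending on $\F$, $\R$ and $\Pi$, such that for all
$s\in\TF$
\[
\dhh_\Pi(s)\ \le\ \dhh_\U(\topp(s))\ \le\ c\,(|s|+\dhh_\Pi(s))^6 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The clauses have linear total size. The recursive clause for $\m{clean}$ has
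two variables, and every other clause has at most five conditions. So unraveling
increases the size by at most an absolute constant factor.

(2) For a datum $d$, a derivation from $\topp(d)$ first moves to
$\m{run}(\m{main}(d))$. The root stays $\m{run}$ until $\m{main}(d)$ has returned
some $e$, and the next step gives $\topp(e)$. Now apply Lemma~\ref{lem:round}.

(3) By (2), an infinite ground $\Pi$-derivation yields an infinite
$\U$-derivation. Conversely, let $\R$ be ground $\Pi$-terminating. By
Lemma~\ref{lem:calls}, an infinite derivation from a configuration $\topp(d)$ would
complete infinitely many rounds, which Lemma~\ref{lem:round} excludes. We show by
structural induction that all configurations terminate. Data, calls, $\m{ok}(d)$
and $\topp(d)$ do. In $\m{run}(\kappa)$ only finitely many steps can precede the
first root step, and that step produces some $\topp(d)$. In
$\m k_i(\kappa,\bar d)$ the first root step likewise produces some $\m{ok}(d)$, or
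a term $\m k_{i+1}(\kappa',\bar d')$ where $\kappa'$ is a call. In the latter case
we repeat the argument, at most once for each remaining condition of the clause.
Lemma~\ref{lem:alien} now shows that $\U$ terminates.

(4) The lower bound follows from (2). Let $m=\dhh_\Pi(s)$ be finite and put
$n=|s|+m$. A step with $l\to r$ at position $p$ increases the height by at most
$|r|$, and the number of distinct subterms by at most $|p|+|r|$. So each
$\Pi$-reduct of $s$ has height $O(n)$ and $O(n^2)$ distinct subterms. A derivation
from $\topp(s)$ starts at most $m+1\le n$ rounds, and by Lemma~\ref{lem:cost} each
has length $O(n^5)$.
\end{proof}

In particular, on any set of ground start terms, $\dhh_\Pi(s)$ is polynomially
bounded in $|s|$ iff $\dhh_\U(\topp(s))$ is. Termination on open terms, which
differs from ground termination for forbidden patterns \cite{GS10}, can be
captured as well.

\begin{corollary}\label{cor:open}
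From $\R$ and any $\Pi$ one can compute a TRS of linear size that is terminating
iff $\R$ is $\Pi$-terminating. This includes innermost and outermost termination
of TRSs that need not be left-linear.
\end{corollary}
\begin{proof}
Before eliminating variable patterns, extend $\F$ by a sort $I$ and symbols
$\m{zero}\colon I$, $\m{succ}\colon I\to I$ and $\m{var}_S\colon I\to S$ for each
old sort $S$. Replace the $i$-th variable of sort $S$ by
$\m{var}_S(\m{succ}^i(\m{zero}))$. This is a bijection from the terms over $\F$ to
the new ground terms of the old sorts. It preserves and reflects matching by terms
over $\F$, and hence $\to_\Pi$. Terms of sort $I$ are irreducible. Now apply
Theorem~\ref{thm:main}. Innermost and outermost rewriting are given by the patterns
$\tup{l,\epsilon,a}$ and $\tup{l,\epsilon,b}$, respectively, for all left-hand sides $l$.
\end{proof}

The next result shows that a superlinear increase in derivation height is inherent
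in \eqref{eq:faithful}. It also shows that a polynomial bound needs non-left-linear
rules, such as the first one for $\m{mem}$, even when $\R$ is left-linear.

\begin{proposition}\label{prop:lower}
Let $\F=\{\m f,\m g,\m s,{:},0,\m c\}$ have one sort, let
$\Pi=\{\tup{\m c,\epsilon,a}\}$, and let $t_0=\m f(\m s^n(0),0)$. For both systems
$\R$ below, $\dhh_\Pi(t_0)=n$. Let $T$ be any TRS that satisfies \eqref{eq:faithful}.
\begin{enumerate}
\item If $\R=\{\m f(\m s(x),y)\to\m f(x,\m g(x):y)\}$, then
$\dhh_T(\topp(t_0))=\Omega(n^2)$.
\item If $\R=\{\m f(\m s(x),y)\to\m f(x,y:y)\}$ and $T$ is left-linear, then
$\dhh_T(\topp(t_0))=\Omega(2^n)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $t_0\to_\Pi\dots\to_\Pi t_n$ be the maximal derivation, and let $C$ be the
maximum of $|l|+|r|+2$ over the rules of $T$. We bound from below the length of a
derivation $\topp(t_i)\to_T^+\topp(t_{i+1})$. Summing over $i<n$ gives the claims.

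(1) The term $t_i$ contains $i$ different terms $e$ of the form $\m g(\m s^j(0))$,
and none of them is a subterm of another. Say that a step $v\to v'$ with $l\to r$
at $p$ \emph{touches} $e$ in the following cases: $e$ occurs in $v$ or $v'$ at a
proper prefix of $p$; it occurs in $v$ at $p.q$ for a non-variable position $q$ of
$l$; or it occurs in $v'$ at $p.q$ for a non-variable position $q$ of $r$. A step
touches at most $C$ of the terms $e$. A step that does not touch $e$ remains a step
when all occurrences of $e$ are replaced by $\m c$. So if the derivation had fewer
than $i/C$ steps, this replacement would for some $e$ give
$\topp(t')\to_T^+\topp(t'')$ with $t',t''\in\TF$. But the only redex of $t'$
contains $\m c$, so $t'$ is a $\Pi$-normal form. This contradicts \eqref{eq:faithful}.

(2) The second argument of $t_i$ has $2^i$ leaves. In each step, descendants of at
most $C$ of them lie at non-variable positions of the left-hand side. If there
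were fewer than $2^i/C$ steps, this would never happen for some leaf. By
left-linearity we could replace that leaf and its descendants by $\m c$ throughout,
and the same contradiction would follow.
\end{proof}

%***************************************************************************
\section{Deciding Whether Instantiation and Embedding Suffice}\label{sec:embed}

Where it applies, the transformation of \cite{GS10} needs one step per $\Pi$-step
and no auxiliary symbol besides $\topp$. We now determine when a translation of its
kind exists. In this section all terms are well-sorted. There is one symbol $\topp$
for each sort, with a fresh result sort, so that it occurs only at the root.

\begin{definition}[embeddable systems]
Let $l$ be a left-hand side. An \emph{occurrence} of $l$ is a pair $(s,p)$ such that
$s\in\TF$ and $s|_p$ is an instance of $l$. It is allowed or forbidden according to
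the status of $p$ in $s$. An \emph{embedding} of $l$ is a pair $(u,q)$, where $u$ is
a term, possibly with root $\topp$, and $u|_q=l\theta$ for some $\theta$. It
\emph{covers} $(s,p)$ if $\topp(s)|_o$ is an instance of $u$ for some $o$ with
$o.q=1.p$. It is \emph{stable} if it covers only allowed occurrences. We call $l$
\emph{embeddable} if finitely many stable embeddings cover all its allowed
occurrences, and $(\R,\Pi)$ embeddable if all left-hand sides are.
\end{definition}

For a rule $l\to r$, such an embedding gives the \emph{embedded rule}
$u\to u[r\theta]_q$. Embeddings are not required to be linear.

A sort is \emph{infinite} if it has infinitely many ground terms. In a ground term
of a finite sort no sort is repeated along a path, so these terms can be listed.
We write $\Inst(t)$ for the set of ground instances of $t$, and call a finite union
of such sets \emph{explicit}. By unification, explicit sets are effectively closed
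under intersection. A \emph{path context} $P$ is a context over $\F$ in which all
arguments off the path to the hole are distinct fresh variables. Its hole position
is $o_P$ and its \emph{depth} is $|o_P|$. Up to renaming there are finitely many
path contexts of each depth.

\begin{lemma}[generic instances]\label{lem:generic}\leavevmode
\begin{enumerate}
\item For terms $v\ne v'$ and a variable $x$, at most one ground term $g$ satisfies
$v\{x\mapsto g\}=v'\{x\mapsto g\}$.
\item Let all variables of $t$ have infinite sorts. Then $t$ has a ground instance
$t\gamma$ with the following property. If $o\in\Pos(t)$, the variables of $t|_o$ lie
deeper than the height of $u$, and $t\gamma|_o$ is an instance of $u$, then $t|_o$
is an instance of $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take a topmost position where $v$ and $v'$ carry different symbols. For a
solution to exist, one of the two subterms there must be $x$. The other one cannot
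contain $x$, and so it must be $g$.
(2) Instantiate the variables one at a time. By (1), this can be done so that
distinct subterms of $t$ stay distinct. The terms $t|_o$ and $t\gamma|_o$ then have
the same symbols, and the same equalities between subterms, at the positions of $u$.
\end{proof}

For one sort, the decision problem in the next lemma was solved by Lassez and
Marriott \cite{LM87}. We need it in the presence of both finite and infinite sorts
and include a proof.

\begin{lemma}\label{lem:LM}
It is decidable whether a set
$X=\Inst(c)\setminus(\Inst(v_1)\cup\dots\cup\Inst(v_m))$ is explicit. If it is, one
can compute finitely many linear terms $w_j$ with
$X=\Inst(c)\cap\bigcup_j\Inst(w_j)$. In particular, emptiness of $X$ is decidable.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Rename the terms apart and
drop those $v_i$ that do not unify with $c$. Let $\bar x$ be the variables of $c$.
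Identify $c\sigma$ with the tuple $\tup{\bar x\sigma}$, viewed as a term with a fresh
root of a fresh sort. Replace $v_i$ by $\tup{\bar x\theta_i}$, where $\theta_i$ is a
most general unifier of $c$ and $v_i$. This identification preserves and reflects
explicitness. A linear tuple $\tup{\bar x\theta}$ corresponds to
$\Inst(c)\cap\Inst(w)$, where $w$ is the linearization of $c\theta$. So we may
assume $c=\tup{\bar x}$.

Suppose some $v_i$ repeats no variable of infinite sort. Membership in $\Inst(v_i)$
then depends only on the symbols up to a computable depth. So
$\Inst(c)\setminus\Inst(v_i)=\bigcup_j\Inst(c_j)$ for finitely many computable linear
terms $c_j$. Now $X$ is explicit iff each set
$X\cap\Inst(c_j)=\Inst(c_j)\setminus\bigcup_{i'\ne i}\Inst(v_{i'})$ is, and the
induction hypothesis applies to these sets. The result has the required form because
the most general common instance of two linear terms is linear.

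Otherwise each $v_i$ repeats a variable of infinite sort. We show that $X$ is not
explicit. Assume $X=\bigcup_j\Inst(w_j)$, and let $K$ exceed the heights of all $v_i$
and $w_j$. For a ground tuple $t$, let $\nu(t)$ count the positions of length $K$ that
have infinite sort. Choose $t\in\bigcup_i\Inst(v_i)$ with $\nu(t)$ maximal. Replace
the subterms at the counted positions by distinct variables to get $t^\circ$, and
let $g$ be the instance of $t^\circ$ given by Lemma~\ref{lem:generic}(2). If $g$ were
an instance of some $w_j$, then so would be $t^\circ$ and $t$, although $t\notin X$.
Hence $g$ is an instance of some $v_i$, and so $t^\circ=v_i\tau$ for some $\tau$.

Let $y$ be a repeated variable of infinite sort in $v_i$. Since $t^\circ$ is linear,
$y\tau$ is ground. So no counted position lies below an occurrence of $y$. Every
infinite sort is the result sort of a symbol with an argument of infinite sort. Hence
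the sort of $y$ has a ground term with positions of infinite sort of every length up
to $K$. Using this term as the value of $y$ in $t$ gives an instance of $v_i$ with
larger $\nu$, a contradiction.
\end{proof}

Unlike $h$-patterns, $a$- and $b$-patterns can act at an unbounded distance. The
following quantities measure how far from a redex they could still have an effect.

\begin{definition}[$a$-sorts and $b$-sorts]
The \emph{$a$-sorts} form the least set that contains the sorts of the terms of
$a$-patterns and, with any argument sort of a symbol of $\F$, its result sort. The
\emph{$b$-sorts} form the least set that contains the sorts of the variables at or
below $q$ in $u$, for all $\tup{u,q,b}\in\Pi$, and, with the result sort of a symbol,
its argument sorts. With $\max\emptyset=0$, put
\[
\alpha(t)=\max\{|r| : t|_r\text{ has an $a$-sort}\},\qquad
\beta(s,p)=\max\{|r| : p=o.r,\ s|_o\text{ has a $b$-sort}\},
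\]
and $\alpha(s,p)=\alpha(s|_p)$.
\end{definition}

Each $a$-sort has a ground term that contains an instance of the term of an
$a$-pattern. Each ground term of a $b$-sort occurs at or below $q$ in a ground
instance of $u$, for some $\tup{u,q,b}\in\Pi$.

\begin{lemma}\label{lem:necessary}
If $l$ is embeddable, then $\alpha$ and $\beta$ are bounded on its allowed occurrences.
\end{lemma}
\begin{proof}
Let the stable embedding $(u,q)$ cover $(s,p)$, and let $K$ exceed the height of $u$.
Suppose $\alpha(s,p)\ge K$. Then $u$ has a variable of an $a$-sort strictly below $q$.
Instantiating it by a term that contains an instance of the term of an $a$-pattern
gives a forbidden occurrence covered by $(u,q)$. Suppose $\beta(s,p)\ge K$, so that
$p=o.r$ with $|r|\ge K$ and $s|_o$ of a $b$-sort. The match of $u$ lies within $s|_o$.
Placing $s|_o$ at or below the marked position in an instance of a $b$-pattern again
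gives a forbidden occurrence covered by $(u,q)$. Both cases contradict stability.
\end{proof}

For a finite set $L$ of non-variable terms, call a term \emph{$L$-irreducible} if
none of its subterms is an instance of a member of $L$. We use the decidability of
ground reducibility \cite{Pla85,KNZ87}: \emph{given $L$ and a term $t$, it is
decidable whether $t$ has an $L$-irreducible ground instance.} For non-variable $t$,
the many-sorted case reduces to the one-sorted case by adding all ill-sorted terms
$f(\bar x,g(\bar y),\bar z)$ to $L$.

\begin{lemma}\label{lem:alpha}
It is decidable whether $\alpha$ is bounded on the allowed occurrences of $l$. If it
is, a bound can be computed.
\end{lemma}
\begin{proof}
By \eqref{eq:mono}, we need only consider the set $G$ of those $t\in\Inst(l)$ in
which $\epsilon$ is allowed. Let $L$ contain $\topp(u)$ for all patterns
$\tup{u,\epsilon,h}$ and all patterns $\tup{u,q,a}$ with $q\ne\epsilon$. Let it also
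contain $P[u]$ for all patterns $\tup{u,q,a}$ and all path contexts $P$ of depth $1$.
Then $l\sigma\in G$ iff $l'\sigma$ is $L$-irreducible, where $l'=\topp(l)$.

We have $\alpha(t)>k$ iff $t$ is an instance of some $P[x]$, where $P$ is a path
context of depth $k+1$ and $x$ has an $a$-sort. By unification with $l$ and ground
reducibility, we can thus decide for each $k$ whether $\alpha$ exceeds $k$ on $G$. It
remains to compute a $k$ such that $\alpha$ is unbounded on $G$ once it exceeds $k$.

Let $d$ bound the heights of $l'$ and of the terms in $L$. Call a position
\emph{short} if its length is at most $d$, and let $Q$ be the number of short
positions over the signature. The \emph{type} of a ground term records its symbols at
short positions and the equalities between its subterms at short positions. Let $Y$
bound the number of types, and put
\[
M=(|l'|+d)\,Q^2+d+2,\qquad k=3d+Y M^{2^Q}.
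\]
If $l\sigma\in G$ and $\alpha(l\sigma)>k$, then $\alpha(v)>k-d$ for some $v=x\sigma$
with $x$ in $l$. We change the value of $x$ so that $\alpha(v)$ increases and
$l\sigma$ stays in $G$. Iterating this proves unboundedness.

\emph{Candidates.} Fix a longest position of an $a$-sort in $v$, and consider its
prefixes of length greater than $2d$. The subterms at some $M^{2^Q}$ of them have the
same type. Among any $n^2$ values, $n$ are equal or $n$ are pairwise distinct. Applying
this once for each short position, we obtain prefixes $\pi_1<\dots<\pi_M=\pi$ such
that the terms $z_i=v|_{\pi_i}$ have the same type and
\begin{equation}\label{eq:sun}
\text{for each short $\eta\in\Pos(z_M)$, the terms $z_i|_\eta$ are all equal or
pairwise distinct.}
\end{equation}
Let $w$ arise from $l'\sigma$ by changing the value of $x$ to $v[y]_\pi$, with $y$
fresh. Put $w_i=w\{y\mapsto z_i\}$ and $v_i=v[z_i]_\pi$. Then $w_M=l'\sigma$, and
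$\alpha(v_i)>\alpha(v)$ for $i<M$. We show that $w_i$ is $L$-irreducible for some $i<M$.

\emph{Counting failures.} Suppose $w_i|_o$ is an instance of $u\in L$. Since $z_i$ and
$w_M$ are $L$-irreducible, $o$ lies strictly above an occurrence of $y$ in $w$. As
$z_i$ and $z_M$ have the same type, $w_i|_o$ and $w_M|_o$ have the same symbols at
short positions. So there are short parallel positions $\gamma,\delta$ with
\[
w_i|_{o.\gamma}=w_i|_{o.\delta}\qquad\text{and}\qquad
w_M|_{o.\gamma}\ne w_M|_{o.\delta}.
\]
First let $o$ be a non-variable position of $l'$. Since $|\pi|>2d$, both $o.\gamma$
and $o.\delta$ are positions of $w$, and the subterms of $w$ there differ. By
Lemma~\ref{lem:generic}(1), each triple $(o,\gamma,\delta)$ rules out at most one $i$.
This case rules out at most $|l'|Q^2$ indices.

Otherwise $o$ lies in a copy of $v_i$. We now read $o$ relative to that copy, so that
$o<\pi$, $v_i|_{o.\gamma}=v_i|_{o.\delta}$ and $v|_{o.\gamma}\ne v|_{o.\delta}$. The
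positions $o.\gamma$ and $o.\delta$ cannot both be parallel to $\pi$. Nor can both be
comparable with $\pi$, since both would then lie below $\pi$, and $z_i$ and $z_M$ have
the same type. So assume that $o.\delta$ is parallel to $\pi$ and $o.\gamma$ is not.
Then $v_i|_{o.\gamma}=v|_{o.\delta}$.
\begin{itemize}
\item If $o.\gamma=\pi.\eta$, then $z_i|_\eta=v|_{o.\delta}\ne z_M|_\eta$. By
\eqref{eq:sun}, the triple $(o,\gamma,\delta)$ rules out at most one $i$. There are at
most $dQ^2$ such triples.
\item If $o.\gamma<\pi$, then
\[
\alpha(v)-|o.\gamma|+|\pi|-|\pi_i|\ \le\ \alpha(v_i|_{o.\gamma})
\ =\ \alpha(v|_{o.\delta})\ \le\ \alpha(v)-|o| .
\]
Hence $|\pi|-|\pi_i|\le d$, which holds for at most $d$ indices $i<M$.
\end{itemize}
In total at most $M-2$ of the $M-1$ candidates fail.
\end{proof}

For a path context $P$, let $X_P$ be the set of ground instances of $P[l]$ in which
$o_P$ is allowed. If $\Pi$ has no $a$-patterns, $o_P$ can be forbidden only from its
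prefixes. Then
\begin{equation}\label{eq:XP}
X_P=\Inst(P[l])\setminus\bigcup\Inst(P'[u]),
\end{equation}
where the union is over the initial parts $P'$ of $P$ and the patterns
$\tup{u,q,h}$ with $o_P=o_{P'}.q$ or $\tup{u,q,b}$ with $o_P>o_{P'}.q$. So
Lemma~\ref{lem:LM} applies to $X_P$.

\begin{lemma}\label{lem:beta}
Let $\Pi$ contain no $a$-patterns. It is decidable whether $\beta$ is bounded on the
allowed occurrences of $l$. If it is, a bound can be computed.
\end{lemma}
\begin{proof}
By \eqref{eq:mono}, $\beta$ exceeds $k$ on some allowed occurrence iff
$X_P\ne\emptyset$ for some path context $P$ of depth $k+1$ whose root has a $b$-sort.
This is decidable by Lemma~\ref{lem:LM}. Again it remains to compute a threshold $k$
beyond which $\beta$ is unbounded.

Let $d$ bound the heights of the pattern terms. Take a ground context of depth $1$,
and in each argument other than the hole replace the subterms of infinite sort at
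depth $d$ by fresh variables. Call the result, up to renaming, a \emph{letter}. There
is a computable finite number $A$ of letters. Choose $e\ge d+2$ such that all letters
have height less than $e-d$, and put $k=A^e+e$.

Let $(s,p)$ be allowed, where $s$ has a $b$-sort and $n=|p|>k$. Abstracting the
contexts along $p$ gives $s^\circ=C_1[\cdots C_n[s|_p]\cdots]$ with variable-disjoint
letters $C_i$. By \eqref{eq:mono}, $p$ is allowed in $s^\circ$. A \emph{window} is a
sequence of $e$ consecutive letters. If a window starts at $C_i$, it determines
whether $p$ is forbidden from the root of $C_i$. Indeed, it determines the symbols
within distance $d$ of that root, the first $d+1$ steps towards $p$, and the
equalities between off-path subterms rooted within distance $d$. A subterm rooted on
the path within distance $d$ has height at least $e-d$. It therefore differs from all
these off-path subterms, and also from the other subterms on the path.

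Since $n>k$, two windows are equal, say those starting at $C_i$ and $C_j$ with $i<j$.
Repeat the block $C_i\cdots C_{j-1}$ any number of times, with fresh variables. This
creates no new window and preserves the first letter and the last $e$ letters. So the
resulting term is well-sorted and has a $b$-sort, and the position of $s|_p$ is allowed
in it. By Lemma~\ref{lem:generic}(2), this position is also allowed in some ground
instance. Hence $\beta$ is unbounded.
\end{proof}

\begin{lemma}\label{lem:elim}
Given a bound $k$ for $\alpha$ on the allowed occurrences of $l$, one can effectively
replace the $a$-patterns by finitely many $h$-patterns without changing the allowed
occurrences of $l$. The same holds for $\beta$ and the $b$-patterns.
\end{lemma}
\begin{proof}
Below, $P$ ranges over path contexts. Replace each $\tup{u,q,a}$ by the patterns
$\tup{u,q',h}$ with $q'<q$, and the patterns $\tup{P[u],\epsilon,h}$ with $P$ of depth
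$1,\dots,k$. Add the patterns $\tup{P[x],\epsilon,h}$ with $P$ of depth $k+1$ and $x$
of an $a$-sort. The first two families forbid only what $\tup{u,q,a}$ forbids. The
third forbids the occurrences with $\alpha>k$, which were forbidden already.
Conversely, let $\tup{u,q,a}$ forbid $p$ from $o$. The first family applies if
$o\le p$, the second if $o$ lies below $p$ at distance at most $k$, and the third
otherwise.

Replace each $\tup{u,q,b}$ by the patterns $\tup{u,q',h}$ with $q<q'\in\Pos(u)$, and the
patterns $\tup{u\{y\mapsto P[x]\},q'.o_P,h}$, where $q'\ge q$, $u|_{q'}=y$ is a variable
and $P$ has depth $1,\dots,k$. Add the patterns $\tup{P[x],o_P,h}$, where $P$ has depth
$k+1$ and its root has a $b$-sort. As before, no allowed occurrence becomes forbidden.
Let $\tup{u,q,b}$ forbid $o.r$ from $o$. If $r\in\Pos(u)$, the first family applies.
Otherwise $r=q'.r'$ for a variable position $q'\ge q$ of $u$. The second family applies
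if $|r'|\le k$, and the third applies otherwise.
\end{proof}

\begin{theorem}\label{thm:embed}
Let $\R$ be a TRS and $\Pi$ any set of forbidden patterns. The following are
equivalent, and it is decidable whether they hold.
\begin{enumerate}
\item $(\R,\Pi)$ is embeddable.
\item For each left-hand side $l$ there is a finite set $\Pi_l$ of linear $h$-patterns
that forbids the same occurrences of $l$ as $\Pi$.
\end{enumerate}
If they hold, one can compute a TRS $\E$ of embedded rules such that $s\to_\Pi t$ iff
$\topp(s)\to_\E\topp(t)$, for all $s,t\in\TF$. It is terminating iff $\R$ is ground
$\Pi$-terminating.
\end{theorem}
\begin{proof}
We treat each $l$ separately. Both conditions depend only on its set of allowed
occurrences.

First suppose that $\Pi$ consists of $h$-patterns, and let $K$ bound the lengths of
their marked positions. We claim that $l$ is embeddable iff $X_P$ is explicit for every
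path context $P$ of depth at most $K$. If finitely many stable embeddings cover the
allowed occurrences, then $X_P$ consists of those $t\in\Inst(P[l])$ for which one of
them covers $(t,o_P)$. This set is explicit by unification. Conversely, write
$X_P=\bigcup_j\Inst(c_j)$ with instances $c_j$ of $P[l]$. Take the embeddings
$(c_j,o_P)$ if $P$ has depth $K$, and $(\topp(c_j),1.o_P)$ if it has smaller depth. A
position can be forbidden only from at most $K$ levels above it. So these embeddings are
stable and cover all allowed occurrences, which proves the claim.

\emph{Decidability.} For general $\Pi$, test whether $\alpha$ is bounded
(Lemma~\ref{lem:alpha}) and eliminate the $a$-patterns (Lemma~\ref{lem:elim}). Then test
whether $\beta$ is bounded (Lemma~\ref{lem:beta}) and eliminate the $b$-patterns. If a
test fails, $l$ is not embeddable by Lemma~\ref{lem:necessary}. Otherwise only
$h$-patterns remain. The claim and Lemma~\ref{lem:LM} then decide embeddability and
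compute the embeddings.

\emph{(1) implies (2).} If $l$ is embeddable, we may assume by the above that $\Pi$
consists of $h$-patterns. By Lemma~\ref{lem:LM} there is a $K'>K$ such that, for all $P$
of depth at most $K$, membership of $t\in\Inst(P[l])$ in $X_P$ depends only on the
symbols at depth less than $K'$. Let $t^\circ$ be $t$ with the subterms at depth $K'$
replaced by distinct variables. Let $\Pi_l$ consist of the patterns
$\tup{t^\circ,o_P,h}$ for these $P$ and all $t\in\Inst(P[l])\setminus X_P$. Up to
renaming this set is finite, and it forbids every occurrence of $l$ that $\Pi$ forbids.
Conversely, if $\tup{t^\circ,o_P,h}$ forbids an occurrence $(s,p)$ from $o$, then
$s|_o\in\Inst(P[l])\setminus X_P$. So $\Pi$ forbids $(s,p)$ by \eqref{eq:mono}.

\emph{(2) implies (1).} For $\Pi_l$, the terms $P'[u]$ in \eqref{eq:XP} are linear. The
complement of their instances within the sort of $P[l]$ is explicit, hence so is $X_P$,
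and the claim applies.

Finally, let $\E$ consist of the embedded rules obtained from the computed embeddings.
By stability, every $\E$-step from $\topp(s)$ performs a $\Pi$-step on $s$. Since all
allowed occurrences are covered, every $\Pi$-step arises in this way. An infinite
$\E$-derivation can be made ground and, if necessary, placed below $\topp$. This gives
the statement on termination.
\end{proof}

\begin{example}
Consider outermost rewriting for the rules $\m a\to\m f(\m a)$ and
$\m f(\m f(x))\to\m b$ from \cite{EH10}, expressed by $b$-patterns. Over
$\{\m a,\m b,\m f\}$ it is embeddable, with the embedded rules
\[
\topp(\m a)\to\topp(\m f(\m a)),\qquad
\topp(\m f(\m a))\to\topp(\m f(\m f(\m a))),\qquad
\topp(\m f(\m f(x)))\to\topp(\m b).
\]
After adding a unary symbol $\m g$ it is no longer embeddable. Indeed, $\m a$ is allowed
in every term $\m g^n(\m a)$, so $\beta$ is unbounded.
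\end{example}

\begin{example}
The other two tests can fail as well. In Example~\ref{ex:iter} all redexes
$\m{iter}(\m s^n(0))$ are allowed at the root, so $\alpha$ is unbounded. For the rule
$\m g(x,y)\to 0$ with the pattern $\tup{\m g(x,x),\epsilon,h}$ over one sort, $\alpha$
and $\beta$ vanish, but $\Inst(\m g(x,y))\setminus\Inst(\m g(x,x))$ is not explicit.
Neither system is embeddable. Theorem~\ref{thm:main} applies to both.
\end{example}

%***************************************************************************
\section{Conclusion and Related Work}\label{sec:concl}

With auxiliary symbols, the transformation theorem of \cite{GS10} extends to all
forbidden patterns, with linear size and a polynomial increase in derivation height.
The method of instantiation and embedding extends to a decidable class of systems,
namely those whose patterns act on each left-hand side like linear $h$-patterns.

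Two later papers treat forbidden patterns directly. Gramlich and Schernhammer
\cite{GS10b} characterize termination under $h$- and $b$-patterns by contextual
dependency pairs. Thiemann, Sternagel, Giesl and Schneider-Kamp \cite{TSGS10} decide
whether a given loop respects a set of arbitrary patterns. Neither produces an ordinary
TRS.

Several transformations handle particular restrictions. The rounds below $\topp$, and the
idea of obtaining completeness by checking the whole term in each round, come from Giesl
and Middeldorp's transformation for context-sensitive rewriting \cite{GM04}. For
outermost rewriting, Raffelsieper and Zantema \cite{RZ09} use rules that witness failure
of matching, in the quasi-left-linear case. Thiemann \cite{Thi09} gives a complete
transformation into innermost rewriting. Endrullis and Hendriks \cite{EH10} give one into
context-sensitive rewriting that is complete for quasi-left-linear systems.

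Two more general constructions are closest to Theorem~\ref{thm:main}. Andrianarivelo and
R\'ety \cite{AR17} translate rewriting controlled by tree automata into ordinary
rewriting, preserving computations and termination. Such automata can express linear
patterns of all three kinds. Cirstea, Lenglet and Moreau \cite{CLM17} faithfully encode a
strategy language with traversals and failure into plain TRSs. In view of this work, the
mere existence of a simulating TRS is to be expected. What Theorem~\ref{thm:main} adds is
that linear size, completeness on all terms and polynomially related derivation heights
can be had together, for every set of patterns. Its proof also uses the collapsing of
aliens familiar from modularity theory, cf.\ \cite{Ohl02}, and the polynomial growth of
terms under sharing, cf.\ \cite{AM10}.

We know of no earlier counterpart of Theorem~\ref{thm:embed} for forbidden patterns. It
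builds on the problem of Lassez and Marriott \cite{LM87}, which corresponds to
$h$-patterns over one sort. It is also related to the decidability of whether a TRS can
be made left-linear without changing its ground normal forms \cite{HH93,KT95}. The
pumping argument of Lemma~\ref{lem:alpha} follows the style of those used for ground
reducibility \cite{Pla85,KNZ87,CJ03}.

Some questions remain open. The best exponent in Theorem~\ref{thm:main}(4) lies between
$2$ and $6$, and we have not determined the complexity of deciding embeddability. Because
wrong guesses block, $\U(\R,\Pi)$ does not in general preserve confluence or reflect
normal forms. Finally, we have not tested how termination tools perform on the transformed
systems.

\end{document}
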